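# Beating $\sqrt{\log n}$ for Sparsest Cut in Graphs with Few Small Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study SPARSEST CUT on instances whose $(r+1)$st nontrivial Laplacian eigenvalue, measured against the demands, is at least $t$ times the optimum. For product demands and $t\ge 200$, we round the semidefinite relaxation with triangle inequalities within a factor $O(r^{600/t}\sqrt{\log r})$, independent of the number $n$ of vertices. This covers UNIFORM SPARSEST CUT, EDGE EXPANSION and GRAPH CONDUCTANCE. Earlier roundings gave $O(\sqrt r)$ for constant $t$, and $O(\sqrt{\log r})$ for $t\gg\log^{2.5}r$. It follows that an instance with a large integrality gap has, up to a constant in the exponent, at least as many small eigenvalues as a high-dimensional hypercube.

For arbitrary demands and $t\ge 2$ we give a randomized polynomial-time algorithm with ratio $O(1+(r\log(2/\varepsilon)/\log n)^{1/3})$, where $\varepsilon$ is the fraction of the capacity in an optimal cut. It averages single-commodity flows into what we call a vector flow. We do not improve the $O(\sqrt{\log n})$ ratio on unrestricted graphs.

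Key Words and Phrases: Graph partitioning, semidefinite programs, threshold rank, maximum flow, lift-and-project

## 1. Introduction

SPARSEST CUT asks for a partition of a graph that separates much demand while cutting little capacity. Arora, Rao and Vazirani [2009] gave an $O(\sqrt{\log n})$-approximation for uniform demands, improving the $O(\log n)$ of Leighton and Rao [1999]. They asked whether their ratio can be lowered. They also observed that their geometric theorem is tight for the hypercube, and suggested reading it as saying that every solution of the relaxation resembles a hypercube.

Their relaxation is now known to have integrality gap $(\log n)^{1/2-o(1)}$ [OpenAI 2026a]. So one would like to know what the hard instances must look like, and on which instances one can do better. This article gives partial answers in terms of the spectrum.

Say that an instance has *rank $r$ at gap $t$* if at most $r$ nontrivial eigenvalues lie below $t$ times the optimum. Section 2 has the precise definitions. Our main result is that, for product demands and $t\ge200$, the relaxation can be rounded within
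$$O\big(r^{600/t}\sqrt{\log r}\big).$$
For every $\eta>0$, a large enough constant gap therefore gives ratio $O(r^\eta)$. A gap of order $\log r$ gives $O(\sqrt{\log r})$. Every instance has rank $n-1$ at infinite gap, so the $O(\sqrt{\log n})$ bound is the extreme case.

In the contrapositive, the theorem makes the hypercube analogy quantitative. If the integrality gap is $\rho$, then for $200\le t\ll\rho^2$ there are $(\rho^2/t)^{\Omega(t)}$ eigenvalues below $t$ times the value of the relaxation. A hypercube of dimension $\rho^2$ has $(\rho^2/t)^{\Theta(t)}$ eigenvalues below $t$ times its first nonzero one.

The key is a structure theorem (Theorem 3) in which the number of points is replaced by a number of *landmarks*. A point need not be close to a landmark: a small correlation suffices. The landmarks come from the spectrum. A tensor power of the solution stretches the edges only slightly, so it must lie near a low-dimensional subspace, and this forces many correlated pairs.

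**1.1. VECTOR FLOWS.** Tensor powers are of no use when the gap is 2. For small gaps we give a different algorithm, which also handles arbitrary demands. It routes random single-commodity demands built from the low eigenvectors. If none of them exposes a sparse cut, it averages the flows, which attaches a short vector to each edge. The vectors on the edges of a very sparse cut point, on average, toward the projection of that cut on the low eigenspace. Guessing $k$ edges of the cut then yields ratio $O((1+r/k)^{1/3})$.

Suppose an optimal cut contains a $1/\mathrm{polylog}\,n$ fraction of the capacity. Then $\log n/\log\log n$ of its edges can be guessed in polynomial time, and we beat $\sqrt{\log n}$ up to rank $(\log n)^{5/2-\eta}$, for any fixed $\eta>0$. With no assumption on the cut, a simpler sampling argument reaches rank $o(\log^2n)$.

We also show that one fixed polynomial-size lift of the relaxation, with the objective imposed as a constraint, loses at most $2r^{1/3}$ at gap 2.

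**1.2. RELATED PRIOR WORK.**

*1.2.1. Worst-case bounds.* For arbitrary demands, the relaxation has gap $\Theta(\sqrt{\log n})$ [Naor and Young 2018; Chang et al. 2025]. A recent preprint shows that every constant-factor approximation is NP-hard even for uniform demands [OpenAI 2026b]. We know of no polynomial-time $o(\sqrt{\log n})$-approximation for all graphs, and we do not give one.

*1.2.2. Low threshold rank.* Enumerating the low eigenspace takes time exponential in $r$ [Kolla 2011; Arora et al. 2015]. Guruswami and Sinop [2013] obtain a constant factor for arbitrary demands, at any constant gap above 1, in time $2^{O(r)}\mathrm{poly}(n)$.

In polynomial time and at constant gap, Deshpande and Venkat [2014] obtain $O(r)$ for arbitrary demands. Rabani and Venkat [2017] obtain $O(\sqrt r)$ for uniform demands.

Closest to our main theorem is the work of Oveis Gharan and Trevisan [2013], who obtain $O(\sqrt{\log r})$ for uniform demands when $t\gg\log^{2.5}r$. They show that most of the solution is covered by few small balls. Our landmarks weaken that covering condition, which lets the argument start at a constant gap.

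*1.2.3. Borrowed ideas.*

- Tracking the expected maximum of Gaussian projections is familiar from the chaining analyses of Arora et al. [2009] and Lee [2005], and from later expositions of them. We use integration by parts in place of chaining.
- Improving a guessed cut by a flow computation follows Lang and Rao [2004] and Andersen and Lang [2008].
- Averaging a nonlinear map to get a linear one goes back to Lindenstrauss [1964].
- Replacing a convex combination by a few samples is Maurey's method (see Pisier [1981]).
- Section 6 adapts the sampling bound of Brieden et al. [2001].
- Barak et al. [2014] obtained a cube root for a different problem, finding sparse vectors in subspaces, by playing Gaussian rounding against conditioning. Section 7 is in the same spirit.

## 2. Definitions and Results

An instance consists of a connected graph $G=(V,E)$ with $n$ vertices and $m$ edges, capacities $c_e>0$, and demands $D_p\ge0$ on ordered pairs $p$ of vertices. We scale so that $\sum_e c_e=\sum_p D_p=1$, and orient the edges arbitrarily.

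For a function $F$ on $V$ and a pair $p=(x,y)$, write $\nabla F(p)=F(x)-F(y)$. Put
$$\mathrm{cap}(F)=\sum_e c_e|\nabla F(e)|,\qquad \mathrm{dem}(F)=\sum_p D_p|\nabla F(p)|.$$
The *sparsity* of a set $S$ is $\Phi(S)=\mathrm{cap}(1_S)/\mathrm{dem}(1_S)$, and $\Phi$ is the least sparsity. Both cap and dem are integrals over the level sets of $F$. Hence some level set has sparsity at most $\mathrm{cap}(F)/\mathrm{dem}(F)$, and
$$\Phi\cdot\mathrm{dem}(F)\le\mathrm{cap}(F).\tag{1}$$

The demands are *product demands* if $D_{(x,y)}=\mu(x)\mu(y)$ for a probability measure $\mu$. Uniform $\mu$ gives UNIFORM SPARSEST CUT, and EDGE EXPANSION up to scaling and a factor 2. Taking $\mu$ proportional to degree gives GRAPH CONDUCTANCE in the same sense.

**Definition 1 (eigenvalues).** The form $\sum_e c_e\nabla F(e)^2$ is positive definite modulo constants. Choose a basis $\psi_1,\dots,\psi_{n-1}$ modulo constants that is orthogonal both for this form and for $\sum_pD_p\nabla F(p)^2$. Order it so that
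$$\lambda_i=\frac{\sum_e c_e\nabla\psi_i(e)^2}{\sum_pD_p\nabla\psi_i(p)^2}\in(0,\infty]$$
is nondecreasing. Set $\lambda_i=\infty$ for $i\ge n$. For uniform demands these are the nonzero Laplacian eigenvalues, up to scaling.

Expanding each coordinate in this basis splits a vector-valued function as $w=w_{\rm low}+w_{\rm high}$. Here $w_{\rm low}$ uses the constant and $\psi_1,\dots,\psi_r$, so its values lie in an affine subspace of dimension at most $r$. By orthogonality,
$$\sum_pD_p|\nabla w_{\rm high}(p)|^2\le\frac1{\lambda_{r+1}}\sum_ec_e|\nabla w(e)|^2.\tag{2}$$

**Definition 2 (SDP solution).** An *$\ell_2^2$ metric* is a function $d$ that gives the squared Euclidean distances of some vectors and satisfies the triangle inequality. An *SDP solution* is such a $d$ with $\sum_pD_pd(p)=1$. Its *value* is $\sigma=\sum_ec_ed(e)$.

A solution with $\sigma\le\Phi$ can be found by semidefinite programming. As is customary, we ignore finite precision in this step, in computing eigenvectors and in sampling Gaussians.

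**2.1. MAIN THEOREM.**

**THEOREM 1 (MAIN).** *Consider an instance with product demands and an SDP solution of value $\sigma$. Let $r\ge2$ and $t\ge200$, and suppose $\lambda_{r+1}\ge t\sigma$. Then a randomized polynomial-time algorithm finds, with high probability, a cut of sparsity $O(r^{600/t}\sqrt{\log r})\cdot\sigma$.*

In particular, $\lambda_{r+1}\ge t\Phi$ suffices for this approximation ratio. We have not tried to optimize the constants.

**COROLLARY 2.** *There is an absolute constant $C$ with the following property. Suppose an instance with product demands has an SDP solution of value $\sigma=\Phi/\rho$. For $t\ge200$, let $r$ be the larger of 2 and the number of eigenvalues below $t\sigma$. Then $r\ge(\rho/(C\sqrt t))^{t/601}$.*

PROOF. Since $\ln r\le t\,r^{2/t}$, Theorem 1 gives $\rho\le C\sqrt t\,r^{601/t}$. □

The geometric content of Theorem 1 is the following statement.

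**THEOREM 3 (LANDMARKS).** *Let $d$ be a semimetric on $V$ and $\mu$ a probability measure on $V$. Let $u_x$ be vectors with $\mathbb E_x u_x=0$ and $|u_x-u_y|\le2$. Let $Z$ be a set of at most $N$ unit vectors, and let $0<a\le1$. Suppose that*

1. *for each $z\in Z$, the function $x\mapsto\langle u_x,z\rangle$ is $\Lambda$-Lipschitz for $d$;*
2. *$\mathbb E_x\max_{z\in Z}|\langle u_x,z\rangle|\ge a$.*

*Put $L=2\sqrt{2\ln(2N)}/a$, let $\gamma$ be a standard Gaussian vector, and define*
$$F(x)=\max_{z\in Z}|\langle z,\gamma+Lu_x\rangle|.$$
*Then $F$ is always $\Lambda L$-Lipschitz, and for independent $x,y\sim\mu$,*
$$\mathbb E_{\gamma,x,y}|F(x)-F(y)|\ge\frac{a}{4\sqrt{32\ln(14/a)}}.$$

**2.2. SMALL GAPS AND ARBITRARY DEMANDS.** For functions on pairs, write $\langle g,h\rangle_D=\sum_pD_pg(p)h(p)$, and let $\|h\|_q$ be the $L^q$ norm for the measure $D$.

**Definition 3 (correlated cut).** Let $W$ be a subspace of $L^2(D)$ and $0<\delta\le1$. A set $S$ that separates positive demand is *$\delta$-correlated* with $W$ if the projection of $\nabla1_S$ on $W$ has squared norm at least $\delta\cdot\mathrm{dem}(1_S)$.

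**THEOREM 4.** *Let $W$ be a given $r$-dimensional subspace and let $k\ge1$ be an integer. Suppose that some set $S$ is $\delta$-correlated with $W$ and has $\mathrm{cap}(1_S)\ge\varepsilon$. Given $\delta$ and $\varepsilon$, a randomized algorithm finds with probability at least $1/2$ a cut of sparsity*
$$O\big(\delta^{-1}(1+r/k)^{1/3}\big)\cdot\Phi(S).$$
*Its running time is $\min\{2m,2/\varepsilon\}^k$ times a polynomial in the input size, $k$ and $1/\delta$.*

*If $\|h\|_q\le K\|h\|_2$ for all $h\in W$ and some $q\ge2$, the factor is also at most*
$$O\Big(\max\Big\{(K^2/\delta)^{q/(2q-2)},\ \big(K^2r/(\delta^3k)\big)^{q/(4q-2)}\Big\}\Big).$$

The first bound is the case $q=2$, $K=1$ of the second. The exponent of $r/k$ tends to $1/4$ as $q$ grows.

**COROLLARY 5.** *Suppose $\lambda_{r+1}\ge2\Phi$, with arbitrary demands, and let $\varepsilon$ be the capacity of an optimal cut. There is a randomized polynomial-time algorithm with approximation ratio*
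$$O\left(1+\min\left\{\Big(\frac{r\log(2/\varepsilon)}{\log n}\Big)^{1/3},\ \Big(\frac r{\log n}\Big)^{1/2}\right\}\right).$$

**Remark 1.** For $r=\log^2n$ and $\varepsilon\ge1/\mathrm{polylog}\,n$, the ratio is $O((\log n\log\log n)^{1/3})$. When $\varepsilon$ is polynomially small in $n$, the cube root does not improve on the better of the square root term and $\sqrt{\log n}$.

## 3. Proof of Theorem 3

**3.1. OUTLINE.** The function $F$ is a maximum of Lipschitz functions, so the only issue is to show that it varies from point to point. The shift $Lu_x$ is large enough that the maximizing landmark is correlated with $u_x$. Hence $F(x)$ increases when $\gamma$ moves toward $u_x$. Since the $u_x$ have mean zero, a function that is nearly constant in $x$ cannot behave this way.

**3.2. DETAILS.** The Lipschitz bound is immediate from hypothesis 1.

Write $\|v\|_Z=\max_{z\in Z}|\langle z,v\rangle|$. This function is convex and 1-Lipschitz. The usual bound on the maximum of $2N$ Gaussians gives
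$$\mathbb E\|\gamma\|_Z\le\sqrt{2\ln(2N)}=La/2.$$

Fix $x$ and let $\omega(s)=\mathbb E\|\gamma+su_x\|_Z$. This is a smooth convex function of $s$. Differentiating the Gaussian density gives $\omega'(L)=\mathbb E[F(x)\langle\gamma,u_x\rangle]$. Jensen's inequality gives $\omega(L)\ge L\|u_x\|_Z$. By convexity,
$$\mathbb E_\gamma\big[F(x)\langle\gamma,u_x\rangle\big]\ge\frac{\omega(L)-\omega(0)}L\ge\|u_x\|_Z-\frac a2.\tag{3}$$

Let $\tilde F(x)=F(x)-\mathbb E_\gamma F(x)$. For independent $x,y\sim\mu$, put
$$X=\tilde F(x)-\tilde F(y),\qquad Y=\langle\gamma,u_x-u_y\rangle.$$
The cross terms in $\mathbb E XY$ vanish because the $u_x$ have mean zero. So (3) and hypothesis 2 give $\mathbb EXY\ge a$.

The Gaussian Poincaré inequality gives $\mathbb E_\gamma\tilde F(x)^2\le1$, so $\mathbb EX^2\le4$. Given $x$ and $y$, the variable $Y$ is Gaussian with variance at most 4. For $s>0$ it follows that
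$$\mathbb E\big[Y^21_{|Y|>s}\big]\le\big(48\cdot2e^{-s^2/8}\big)^{1/2}\le10e^{-s^2/16}.$$
Splitting on whether $|Y|\le s$, and applying Cauchy–Schwarz to the second part,
$$a\le s\,\mathbb E|X|+7e^{-s^2/32}.$$
With $s=\sqrt{32\ln(14/a)}$ we get $\mathbb E|X|\ge a/(2s)$.

Finally, centering a random variable at most doubles its $L^1$ norm. Hence $\mathbb E|F(x)-F(y)|\ge\frac12\mathbb E|X|\ge a/(4s)$. □

## 4. Proof of Theorem 1

Expectations over vertices are taken under $\mu$, so $\mathbb E\,d(x,y)=1$. Every $\Lambda$-Lipschitz function has $\mathrm{cap}(F)\le\Lambda\sigma$ and $\mathrm{dem}(F)\le\Lambda$.

**4.1. A HEAVY BALL.** This case is standard. Suppose the ball $B$ of radius $1/4$ about some $x_0$ has $\mu(B)\ge1/4$. Let $F(x)=\max\{0,d(x,x_0)-1/4\}$.

The triangle inequality gives $\mathbb E\,d(x,x_0)\ge1/2$, so $\mathbb EF\ge1/4$. Since $F$ vanishes on $B$, we have $\mathrm{dem}(F)\ge\mu(B)\,\mathbb EF\ge1/16$. So some level set has sparsity at most $16\sigma$.

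From now on, every ball of radius $1/4$ has measure less than $1/4$.

**4.2. CENTERED VECTORS.** Because $d$ is a squared Euclidean distance, the kernel $e^{-8d}$ is positive semidefinite [Schoenberg 1938]. Choose unit vectors $w_x$ with $\langle w_x,w_y\rangle=e^{-8d(x,y)}$, and let $\bar w=\mathbb Ew_x$. Then
$$|\bar w|^2=\mathbb E\,e^{-8d(x,y)}\le\tfrac14+\tfrac34e^{-2}<0.36.$$
Put $u_x=w_x-\bar w$, so that $|u_x|\ge0.4$, and put $v_x=u_x/|u_x|$.

**LEMMA 6.** *For all $x,x',y$:*

1. $|u_x-u_y|^2\le2$;
2. $|v_x-v_y|^2\le100\,d(x,y)$;
3. $|\langle u_x-u_{x'},v_y\rangle|\le40\,d(x,x')$.

PROOF. We have $|u_x-u_y|^2=2(1-e^{-8d(x,y)})\le\min\{2,16d(x,y)\}$. This gives part 1. Part 2 follows because $|u_x-u_y|^2\ge|u_x||u_y|\,|v_x-v_y|^2$.

By the triangle inequality, $x\mapsto\langle w_x,w_y\rangle$ is 8-Lipschitz. So is its average $x\mapsto\langle w_x,\bar w\rangle$. Subtracting the two and dividing by $|u_y|\ge0.4$ gives part 3. □

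**4.3. EIGENVALUES PRODUCE LANDMARKS.** Let $\ell=\lfloor t/200\rfloor$, so that $\ell\ge t/400$. Let $N=16(r+1)$.

**LEMMA 7.** *On a set of vertices $x$ of measure at least $1/2$, we have $\mathbb E_y\langle v_x,v_y\rangle^{2\ell}\ge2/N$.*

PROOF. Consider the unit vectors $X_x=v_x^{\otimes\ell}$. Since $1-s^\ell\le\ell(1-s)$ for $s\in[-1,1]$, Lemma 6 gives
$$|X_x-X_y|^2\le100\,\ell\,d(x,y).$$
Normalize each $\psi_i$ to have mean zero. For product demands, the left side of (2) is then twice the mean of $|X_{\rm high}|^2$. Hence
$$\mathbb E|X_{\rm high}|^2\le\frac{50\,\ell\sigma}{\lambda_{r+1}}\le\frac14.$$
Let $P$ be the orthogonal projection on the linear span of the values of $X_{\rm low}$. It has rank at most $r+1$, and $\mathbb E(1-|PX_x|^2)\le1/4$.

Let $A$ be the set of vertices at which the inequality of the lemma fails, and suppose $\mu(A)\ge1/2$. Put $\Sigma=\mathbb E[1_A(x)X_xX_x^{\mathsf T}]$. Then
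$$\operatorname{tr}(P\Sigma)\ge\mu(A)-\tfrac14\ge\tfrac12\mu(A),$$
while
$$\operatorname{tr}\Sigma^2=\mathbb E\big[1_A(x)1_A(y)\langle v_x,v_y\rangle^{2\ell}\big]<\frac{\mu(A)}{8(r+1)}.$$
Cauchy–Schwarz gives $\operatorname{tr}(P\Sigma)^2\le(r+1)\operatorname{tr}\Sigma^2$. Therefore $\mu(A)^2/4<\mu(A)/8$, a contradiction. □

Put $a_0=N^{-1/(2\ell)}$, and say that $y$ *covers* $x$ if $|\langle v_x,v_y\rangle|\ge a_0$. Call the vertices of Lemma 7 *good*. Each good $x$ is covered by a set of $y$ of measure at least $1/N$, because the other $y$ contribute at most $1/N$ to the expectation.

By averaging, given any set of good vertices, some $y$ covers at least a $1/N$ fraction of its measure. After $N$ greedy choices, the covered vertices have measure at least $(1-1/e)/2$. Let $Z$ consist of the chosen vectors $v_y$. Then
$$\mathbb E_x\max_{z\in Z}|\langle u_x,z\rangle|\ge0.4\cdot\frac{1-1/e}2\,a_0\ge\frac{a_0}8.$$

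**4.4. ROUNDING.** Apply Theorem 3 with $a=a_0/8$ and $\Lambda=40$. The resulting function satisfies
$$\mathrm{cap}(F)\le40L\sigma,\qquad \mathrm{dem}(F)\le40L,\qquad \mathbb E_\gamma\,\mathrm{dem}(F)\ge40L/R,$$
where
$$R=O\big(a_0^{-2}\sqrt{\log N\,\log(2/a_0)}\big)=O\big(N^{3/(2\ell)}\sqrt{\log N}\big)=O\big(r^{600/t}\sqrt{\log r}\big).$$

It follows that $\mathrm{dem}(F)\ge20L/R$ with probability at least $1/(2R)$. In that event some level set of $F$ has sparsity at most $2R\sigma$. We may assume $r\le n$, so $R$ is polynomial in $n$ and polynomially many trials suffice. The tensor powers appear only in the analysis. This proves Theorem 1. □

**Remark 2.** The eigenvalue hypothesis may instead be placed on any connected weighted graph $H$ on $V$ that can be routed in $G$ as a multicommodity flow. By the triangle inequality, the total $d$-length of $H$ is at most $\sigma$, and this is all that Lemma 7 uses. The algorithm does not need to know $H$. This parallels the small-set expander flows of Arora, Ge and Sinop [2013].

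## 5. Vector Flows: Proof of Theorem 4

**5.1. TESTS.** A *test* is a function $g$ on pairs with $|g|\le1$. It is *routed at rate $\alpha$* by $j\in[-1,1]^E$ if
$$\sum_ec_ej_e\nabla F(e)=\alpha\langle g,\nabla F\rangle_D\quad\text{for all }F:V\to\mathbb R.\tag{4}$$

**LEMMA 8.** *One maximum flow computation either routes a given test at rate $\alpha$ or finds a cut of sparsity less than $\alpha$.*

PROOF. The right side of (4) equals $\sum_xs_xF(x)$ for supplies $s_x$ that sum to zero. Equation (4) says that the flow $c_ej_e$ meets these supplies.

By the max-flow min-cut theorem, we obtain either such a flow or a set $A$ with
$$\mathrm{cap}(1_A)<\sum_{x\in A}s_x=\alpha\langle g,\nabla1_A\rangle_D\le\alpha\,\mathrm{dem}(1_A).\qquad\square$$

Fix an orthonormal basis of $W$, and let $b_p\in\mathbb R^r$ list its values at $p$. Thus $\sum_pD_pb_pb_p^{\mathsf T}=I$. Given a threshold $T$, call $p$ *light* if $|b_p|\le T$.

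A *Gaussian test* is built from independent standard Gaussians $\gamma\in\mathbb R^r$ and $\xi\in\mathbb R$. On light pairs it equals
$$g(p)=\operatorname{sign}\Big(\langle b_p,\gamma\rangle+\sqrt{T^2-|b_p|^2}\;\xi\Big),$$
and elsewhere it is zero. The argument of the sign has variance $T^2$. So for light $p$,
$$\mathbb E[g(p)\gamma]=\kappa\,b_p/T,\qquad\kappa=\sqrt{2/\pi}.\tag{5}$$

> **FLOW-SAMPLE**
>
> Parameters: rate $\alpha$, thresholds $T$ and $\theta$, sample size $k$. Whenever a test cannot be routed at rate $\alpha$, output the cut of Lemma 8 and stop.
>
> *Step 1.* Draw $M=\lceil5000r^2/\delta^2\rceil$ independent Gaussian tests $g^i$, with vectors $\gamma^i$. Route them by flows $j^i$. Form the *vector flow*
> $$J_e=\frac1M\sum_{i}j^i_e\gamma^i\in\mathbb R^r.$$
>
> *Step 2.* Repeat the following $\lceil2\cdot85^2r\delta^{-2}(2/\varepsilon)^k\rceil$ times. Draw $k$ edges independently according to capacity, with uniform signs, and let $U$ be the signed sum of their vectors $J_e$. If $U\ne0$, put $h(p)=\langle b_p,U\rangle/|U|$ on light pairs and $h(p)=0$ elsewhere. Route the test obtained by clipping $h/\theta$ to $[-1,1]$.

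When $2m<2/\varepsilon$, Step 2 instead tries all $(2m)^k$ signed tuples.

**5.2. THE VECTOR FLOW ON A SPARSE CUT.** Write
$$\varphi=\nabla1_S,\qquad\beta=\mathrm{dem}(1_S),\qquad\rho=\alpha/\Phi(S).$$
Every test has $|\langle g,\varphi\rangle_D|\le\beta$. By (4), every routed test has
$$\langle g,\varphi\rangle_D\le\beta/\rho.\tag{6}$$

Suppose that $2\sqrt{r/(\delta\beta)}\le T<4\sqrt{r/(\delta\beta)}$, and define
$$\zeta=\sum_{p\ \rm light}D_p\varphi(p)b_p,\qquad\hat\zeta=\zeta/|\zeta|.$$
The same sum over all pairs has length at least $\sqrt{\delta\beta}$, by the correlation hypothesis. The pairs that are not light have total demand at most $r/T^2\le\delta\beta/4$. By Bessel's inequality, they contribute a vector of length at most $\sqrt{\delta\beta}/2$. Hence
$$|\zeta|\ge\frac{\sqrt{\delta\beta}}2,\qquad\frac{|\zeta|}T\ge\frac{\delta\beta}{8\sqrt r},\qquad|\zeta|\,T\ge\sqrt r.\tag{7}$$

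Let $\bar J$ be the mean of $\varphi(e)J_e$ when $e$ is drawn from the edges cut by $S$ according to capacity. Put $\nu=\langle\bar J,\hat\zeta\rangle$.

**LEMMA 9.** *With probability at least $3/4$, Step 1 either finds a cut or produces a vector flow such that*
$$|J_e|^2\le2\ \text{ for all }e,\qquad\nu\ge\frac{\rho\delta}{17\sqrt r},\qquad|\bar J|\le2\nu.$$

PROOF. Define
$$\Sigma=\frac1M\sum_i\gamma^i\gamma^{i\mathsf T},\qquad Y=\frac\rho{\beta M}\sum_i\langle g^i,\varphi\rangle_D\,\gamma^i.$$
Both depend only on the samples, not on the flows.

We have $\mathbb E\|\Sigma-I\|_F^2=(r^2+r)/M$. By (5), $\mathbb EY=\kappa\rho\,\zeta/(\beta T)$, and by (7) this vector has length at least $\rho\delta/(11\sqrt r)$. Also $\mathbb E|Y-\mathbb EY|^2\le\rho^2r/M$.

By Markov's inequality, outside an event of probability $(2+1089/\delta^2)r^2/M<1/4$,
$$\|\Sigma\|\le2\qquad\text{and}\qquad|Y-\mathbb EY|\le|\mathbb EY|/3.$$
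Suppose this holds and all the tests are routed. For any unit vector $v$,
$$\langle J_e,v\rangle\le\frac1M\sum_i|\langle\gamma^i,v\rangle|\le\sqrt{v^{\mathsf T}\Sigma v}\le\sqrt2.$$
Applying (4) with $F=1_S$ to each flow shows that $\bar J=Y$. Therefore $\nu\ge\frac23|\mathbb EY|$ and $|\bar J|\le\frac43|\mathbb EY|$, which gives the remaining claims. □

**5.3. A FEW CUT EDGES SUFFICE.**

**LEMMA 10.** *Assume the three inequalities of Lemma 9, and put $\eta=\frac15\min\{1,\sqrt k\,\nu\}$. Let $U=\sum_{i\le k}\varphi(e_i)J_{e_i}$, where the $e_i$ are drawn independently from the edges cut by $S$ according to capacity. Then $\langle U,\hat\zeta\rangle>\eta|U|$ with probability at least $\eta^2$.*

PROOF. We have $\mathbb E\langle U,\hat\zeta\rangle=k\nu$ and $\mathbb E|U|^2\le s^2$, where $s^2=2k+4k^2\nu^2$. Since $s^2\le6\max\{k,k^2\nu^2\}$, we get $k\nu\ge2\eta s$.

The variable $Q=\langle U,\hat\zeta\rangle-\eta|U|$ therefore has mean at least $\eta s$. As $Q\le|U|$, Cauchy–Schwarz gives $\eta s\le s\Pr[Q>0]^{1/2}$. □

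**LEMMA 11.** *Suppose $\langle U,\hat\zeta\rangle>\eta|U|$ and $K\rho^{1/q}\le\theta\sqrt\beta<2K\rho^{1/q}$. If the test formed from $U$ in Step 2 is routed, then $\eta\sqrt\delta\le6K\rho^{1/q-1}$.*

PROOF. Let $g$ be that test. The function $h$ is a restriction of a unit vector of $W$, so $\|h\|_q\le K$. By (7),
$$\langle h,\varphi\rangle_D=\langle U,\zeta\rangle/|U|\ge\eta\sqrt{\delta\beta}/2.$$
Pointwise, $|h-\theta g|\le|h|^q/\theta^{q-1}$. Using (6), $|\varphi|\le1$ and $\beta\le1$,
$$\langle h,\varphi\rangle_D\le\frac{\theta\beta}\rho+\frac{K^q}{\theta^{q-1}}\le3K\sqrt\beta\,\rho^{1/q-1}.$$
Comparing the two bounds proves the lemma. □

PROOF OF THEOREM 4. By Lemma 9, the conclusion of Lemma 11 implies
$$\min\Big\{1,\frac{\rho\delta}{17}\sqrt{\frac kr}\Big\}\le\frac{30K}{\sqrt\delta}\,\rho^{1/q-1}.$$
This forces $\rho\le\rho_0$, where
$$\rho_0=\max\Big\{(900K^2/\delta)^{q/(2q-2)},\ \big(510^2K^2r/(\delta^3k)\big)^{q/(4q-2)}\Big\}.$$

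Run FLOW-SAMPLE with $\alpha$, $T$ and $\theta$ ranging over powers of two, and keep the best cut. Polynomially many choices suffice to include a run in which $\rho_0<\rho\le2\rho_0$ and $T,\theta$ lie in the ranges used above. Consider that run, and suppose Step 1 produces a vector flow as in Lemma 9.

With probability at least $(\varepsilon/2)^k$, a trial of Step 2 draws only edges cut by $S$, each with sign $\varphi(e)$. Conditioned on this event, $U$ has the distribution of Lemma 10. Since $\eta\ge\delta/(85\sqrt r)$, some trial satisfies $\langle U,\hat\zeta\rangle>\eta|U|$ except with probability $e^{-2}$. If all tuples are tried, one of them certainly does.

Because $\rho>\rho_0$, the test from that trial cannot be routed. So with probability at least $3/4-e^{-2}>1/2$, we find a cut of sparsity less than $\alpha\le2\rho_0\Phi(S)$. □

## 6. Proof of Corollary 5

We first record what Gaussian tests achieve when the flows are discarded.

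**LEMMA 12.** *Suppose $S$ is $\delta$-correlated with a given $r$-dimensional subspace, and $1\le k\le r$. In time $e^k$ times a polynomial in the input size and $1/\delta$, one can find with probability at least $1/2$ a cut of sparsity $O(\delta^{-1}\sqrt{r/k})\cdot\Phi(S)$.*

PROOF. Keep the notation of Section 5.2. Consider a Gaussian test in which $\gamma$ is shifted to have mean $\sqrt k\,\hat\zeta$. The function $s\mapsto\mathbb E\operatorname{sign}(s+\xi)$ differs from $\kappa s$ by at most $s^2/4$. Hence, by (7),
$$\mathbb E\langle g,\varphi\rangle_D\ge\frac{\kappa\sqrt k\,|\zeta|}T-\frac k{4T^2}\ge\frac{\sqrt k\,|\zeta|}{2T}\ge2\tau\beta,\qquad\tau=\frac\delta{32}\sqrt{\frac kr}.$$
So $\langle g,\varphi\rangle_D\ge\tau\beta$ with probability at least $\tau$.

The likelihood ratio of the shift has second moment $e^k$. By Cauchy–Schwarz, an unshifted test satisfies the same inequality with probability at least $\tau^2e^{-k}$. By (6), such a test cannot be routed when $\rho>1/\tau$. It remains to try $O(e^k/\tau^2)$ tests for each choice of $\alpha$ and $T$ among powers of two. □

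PROOF OF COROLLARY 5. Let $W$ be the span of $\nabla\psi_1,\dots,\nabla\psi_r$, and let $S$ be an optimal cut. Applying (2) to $1_S$ shows that $S$ is $\frac12$-correlated with $W$.

For the square root, use Lemma 12 with $k=\min\{\dim W,\lceil\log n\rceil\}$.

For the cube root, use Theorem 4 with $k=\max\{1,\lfloor\log n/\log(2/\varepsilon)\rfloor\}$, guessing $\varepsilon$ within a factor 2. The time is polynomial: either $k=1$, or $(2/\varepsilon)^k\le n$. If $r$ is not known, try every value. □

## 7. A Fixed Relaxation with a Cube Root

Arora et al. [2009] suggested that lift-and-project might strengthen their relaxation. Here we show that four levels, together with a constraint on the objective, achieve the cube root.

For $\varepsilon,\beta>0$, the system $\mathcal R(\varepsilon,\beta)$ asks for consistent distributions of 0/1 labelings $f$ on all sets of at most four vertices. Write $d(p)$ for the probability that the pair $p$ is separated. We require vectors $v_x$ with $|\nabla v(p)|^2=d(p)$ for all pairs, and
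$$\sum_ec_ed(e)\le\varepsilon,\qquad\sum_pD_pd(p)\ge\beta,\qquad\sum_{e'}c_{e'}\Pr[e,e'\text{ both cut}]\le\varepsilon\,d(e)\ \ \text{for all }e.$$
This is a semidefinite system of polynomial size. Any cut of capacity at most $\varepsilon$ that separates demand at least $\beta$ satisfies it.

**THEOREM 13.** *Let the demands be arbitrary and $0<\delta<1$. If $\mathcal R(\varepsilon,\beta)$ is feasible and $(1-\delta)\lambda_{r+1}\ge\varepsilon/\beta$, then $\Phi\le\delta^{-1}r^{1/3}\cdot\varepsilon/\beta$.*

PROOF. Put $\Gamma=\sum_pD_p\nabla v(p)\nabla v(p)^{\mathsf T}$. We apply (1) twice.

First fix an edge $e$, and let $F_e(x)=\langle v_x,\nabla v(e)\rangle$. By polarization,
$$\nabla F_e(p)=\mathbb E[\nabla f(p)\nabla f(e)].$$
In absolute value, this is at most the probability that both $p$ and $e$ are cut. Thus $|\nabla F_e|\le d(e)$ and $\mathrm{cap}(F_e)\le\varepsilon d(e)$. By (1),
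$$|\Gamma^{1/2}\nabla v(e)|^2=\sum_pD_p\nabla F_e(p)^2\le d(e)\,\mathrm{dem}(F_e)\le d(e)^2\,\varepsilon/\Phi.$$

Second, (1) extends to Euclidean-valued functions by averaging over Gaussian projections. Apply it to $\Gamma^{1/2}v$. Since $|\nabla v(p)|\le1$,
$$\operatorname{tr}\Gamma^{3/2}\le\sum_pD_p|\Gamma^{1/2}\nabla v(p)|\le\frac1\Phi\sum_ec_e|\Gamma^{1/2}\nabla v(e)|\le(\varepsilon/\Phi)^{3/2}.$$

By orthogonality, $\Gamma$ is the sum of the corresponding matrices for $v_{\rm low}$ and $v_{\rm high}$. The first has rank at most $r$. By (2), its trace is at least $\beta-\varepsilon/\lambda_{r+1}\ge\delta\beta$. Hence $\operatorname{tr}\Gamma^{3/2}\ge(\delta\beta)^{3/2}/\sqrt r$, and the theorem follows. □

## 8. Open Questions

The original question remains: is there a polynomial-time $o(\sqrt{\log n})$-approximation for every graph? For product demands, Corollary 2 shows that only instances with at least hypercube-like eigenvalue counts stand in the way. Corollary 5 handles some of those instances. We know no way to treat instances of much higher rank, and the examples of Ebrahimnejad and Oveis Gharan [2026] limit one natural approach to them.

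Three narrower questions may be more approachable.

*Question 1.* Is the exponent $O(1/t)$ in Theorem 1 the best possible? Our proof does not rule out $O(1/t^2)$.

*Question 2.* Does Theorem 1 hold for arbitrary demands?

*Question 3.* Can the factor $\log(2/\varepsilon)$ be removed from Corollary 5?
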